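# Near-Optimal Label Complexity for Entity Matching under a Precision Constraint

Claude

*Autonomous unpublished manuscript*

Bellare et al. [2013] maximize recall under a precision constraint on $n$ candidate pairs with $O(\log^2 n)$ times the labels of an active learner for 0-1 loss. Their count omits the labels needed to check precision, and their classifier can have recall far below the optimum.

We determine the label complexity of this problem up to logarithmic factors, counting every label and assuming nothing about the noise. Let $Q$ be the label complexity of any learner for separable data, $d$ the VC dimension, $k$ the number of matches and $\epsilon$ the permitted loss in recall. Against classifiers that meet the constraint with margin $\epsilon$, the answer is $Q\log n+Q/\epsilon+d/\epsilon^2$. At $\epsilon=1/\log n$, the overhead falls from $\log^2 n$ to $\log^{1+o(1)}n$, and the exponent 1 is optimal. With no margin, and with a set of pairs as output, the answer is $Q/\epsilon+(dk^2)^{1/3}$ for $\epsilon\ge(d/k)^{1/3}$.

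Additional Key Words and Phrases: entity matching, active learning, precision constraint, star number

## 1. INTRODUCTION

An entity matcher decides which of $n$ candidate pairs of records are duplicates. Matches are rare, so a small 0-1 loss says little about its quality. Arasu et al. [2010] therefore asked for the largest recall subject to precision at least $\tau$, using few labels.

Bellare et al. [2013] reduce this task to 0-1 loss by searching over a Lagrange multiplier. Their main result (Theorem 3.4 there) bounds the number of labels by $O(\log^2 n)$ times that of the underlying learner. With IWAL [Beygelzimer et al. 2010] as the learner, the bound is

$$O\big(\theta\log^2 n\,(\nu n+\sqrt{n\log n})\big),\tag{1}$$

where $\theta$ is the disagreement coefficient and $\nu$ the best error rate. Their objective puts weight $1/\log n$ on false positives, so we compare with it at recall error $\epsilon=1/\log n$.

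This result leaves three gaps. Bound (1) is sublinear only under low noise. The precision tests inside the search are not charged for. Finally, the search only reaches the convex hull of the attainable error pairs, and the optimum need not lie on its boundary.

To see the last point, take $\tau=1/2$ and threshold classifiers on three consecutive feature values. Let these values carry $(10,0)$, $(70,79)$ and $(20,22)$ matches and non-matches. Accepting the first two is feasible and has recall $0.8$. But a $2:7$ mixture of the neighboring thresholds has equally many true positives and fewer false positives. No feasible minimizer of a weighted 0-1 loss has recall above $0.1$.

We avoid the multiplier. The size of a classifier is known without labels, so both the objective and the constraint depend only on its number of true positives. We first learn where the matches lie, and then estimate these numbers by importance sampling. As a result, the cost of searching and the cost of estimating add instead of multiplying.

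**Contributions and Outline:** Here $\tau$ and the confidence are fixed, and $\tilde O$ hides polylogarithmic factors.

- We return a feasible classifier whose recall is within $\epsilon$ of every classifier with margin $\epsilon$, using $O(Q\log n)+\tilde O(Q/\epsilon+d/\epsilon^2)$ labels. For fixed $d$ and $\epsilon=1/\log n$, the overhead is $O(\log n(\log\log n)^3)$ (Theorem 3.5(a)).
- For the same $d$ and $\epsilon$, we replace (1) by $O\big((\theta\log n+\log^2 n)\log(\theta\log n)\big)$, at every noise level (Theorem 3.5(b)).
- We remove the margin. With $\tilde O(Q/\epsilon+d/\epsilon^2+(dk^2)^{1/3})$ labels, we return a feasible set of pairs whose recall is within $\epsilon$ of the true optimum (Theorem 3.6).
- We prove nearly matching lower bounds, which hold already for linear classifiers (Theorem 5.1).

Sec. 2 gives background and Sec. 3 the algorithms. Related work is in Sec. 4, lower bounds are in Sec. 5, and Sec. 6 concludes.

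## 2. BACKGROUND

### 2.1. Notation

The pool $X$ consists of $n\ge2$ pairs, which we call points. Distinct points may share a feature vector. An unknown set $P\subseteq X$ of unknown size $k$ holds the matches, and a query reveals whether a point is in $P$.

We identify a classifier with the set of points it accepts. The class $H$ contains $\emptyset$ and has VC dimension at most $d\ge1$. For $S\subseteq X$, let $tp(S)=|S\cap P|$, so that its recall is $tp(S)/k$. We call $S$ *feasible* if $tp(S)\ge\tau|S|$. It has *margin* $\epsilon$ if $tp(S)\ge\tau|S|+\epsilon k$. Throughout, $0<\tau<1$ and $0<\epsilon\le1/2$.

PROBLEM 1 (MARGINRECALL). *Find a feasible $h\in H$ with $tp(h)\ge tp(g)-\epsilon k$ for every $g\in H$ of margin $\epsilon$.*

PROBLEM 2 (SETRECALL). *Find a feasible $S\subseteq X$ with $tp(S)\ge tp(g)-\epsilon k$ for every feasible $g\in H$.*

Both problems enforce the precision constraint exactly. Asking for both an output in $H$ and no margin rules out sublinear label complexity. Indeed, for $H=\{\emptyset,X\}$ and $\tau=1/2$, this amounts to computing the majority of $n$ bits.

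### 2.2. Active Learning

We ask only that the 0-1 learner work on separable data.

*Definition 2.1.* A *black box with label complexity $Q\ge1$* is an algorithm with the following guarantee. On any $Z\subseteq X$ labeled by a member of $H$, with probability at least $2/3$, it makes at most $Q$ queries and classifies all of $Z$ correctly. We may assume that $Q\le n$ is an integer.

Any learner that approximates the best 0-1 loss on each subpool within a multiplicative factor qualifies. IWAL has an additive guarantee, so we compare with it separately through $\theta$. Fix a minimizer $h^*\in H$ of the 0-1 loss. Let $\theta\ge1$ be the least number such that, for all $\rho\ge\max(1,|h^*|)$, the classifiers within Hamming distance $\rho$ of $h^*$ disagree on at most $\theta\rho$ points. The usual coefficient imposes this condition at all radii.

A set $Z$ is a *star* of a family $\mathcal G$ if for each $z\in Z$ some $h\in\mathcal G$ has $h\cap Z=\{z\}$. The *star number* is the largest size of a star. This is the parameter of Hanneke and Yang [2015], centered at $\emptyset$. The next two lemmas are standard; see also [Hanneke 2024].

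LEMMA 2.2. *Let $P_1,\dots,P_M$ be disjoint. Suppose that, with probability at least $2/3$ in each case, an algorithm outputs $\emptyset$ within $q$ queries when $P=\emptyset$, and outputs a nonempty set when $P=P_i$. Then $q\ge M/3$.*

PROOF. Let $A$ be the event that it outputs $\emptyset$ within $q$ queries when $P=\emptyset$. If $A$ occurs and $P_i$ is not queried, the same run occurs when $P=P_i$. This has probability at most $1/3$. So $A$ occurs and $P_i$ is queried with probability at least $1/3$. Sum over $i$. □

LEMMA 2.3. *The star number of $H$ is at most $s:=3Q$. If $\mathcal G$ has star number at most $s$, then:*

*(a) the class of all unions of members of $\mathcal G$ has VC dimension at most $s$;*

*(b) if all members have size at most $\rho$, where $\rho\ge1$, then $|\bigcup\mathcal G|\le4s\rho$.*

PROOF. For the first claim, run the black box on a star and apply Lemma 2.2 to its singletons. For (a), a set shattered by unions is a star. For (b), sample each point independently with probability $1/(2\rho)$. Given $x\in h\in\mathcal G$, with probability at least $1/(4\rho)$ the point $x$ is the only sampled point of $h$. The points isolated in this way form a star, so taking expectations proves the claim. □

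Besides Chernoff bounds and Sauer's lemma, we use two facts about a family of VC dimension at most $v$.

- **Uniform convergence** [Talagrand 1994]. For an absolute constant $C$, at least $C(v+t)$ independent draws estimate the probabilities of all members within $1/8$, except with probability $e^{-t}$.
- **Packing** [Haussler 1995]. If the members lie in an $N$-point set and pairwise differ in more than $\Delta$ points, where $0<\Delta\le N$, then there are at most $e(v+1)(2eN/\Delta)^v$ of them.

## 3. OUR LEARNING ALGORITHMS

We use four subroutines. SCALE finds the relevant classifier size, and MIXTURE learns a sampling distribution. SHRINK discards most of the pool, and ESTIMATE bounds the true positives from below. The parameter $\ell\ge1$ controls the confidence. Draws are independent and with replacement unless stated otherwise.

### 3.1. The SCALE Algorithm

Let $H_\rho=\{h\in H:|h|\le\rho\}$ and $U_\rho=\bigcup H_\rho$. Estimating $k$ can be expensive, but only the matches in a suitable $U_\rho$ matter.

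> **ALGORITHM 1: SCALE**
> 1. Let $\rho$ descend through the powers of two, from the least one above $4n/\tau$ to 1, skipping those with $U_\rho=\emptyset$.
> 2. Estimate $tp(U_\rho)$ by querying $m_\rho=\lceil32\ell|U_\rho|/(\tau\rho)\rceil$ uniform draws from $U_\rho$.
> 3. At the first estimate that is at least $\tau\rho/8$, return $r=\rho$ and $K=\tau r/2$. If there is none, report that only $\emptyset$ is feasible in $H$.

LEMMA 3.1. *With probability at least $1-2e^{-\ell}$, SCALE uses $O(\ell\tau^{-1}\min(Q,\theta)\log n)$ labels, and either its report is correct, or $H_r$ contains every feasible classifier and $tp(U_r)\le K\le32k$.*

PROOF. Call a power of two $\rho$ *rich* if $tp(U_\rho)\ge\tau\rho/4$. No $\rho>4n/\tau$ is rich. The algorithm stops at $\rho$ when it draws at least $t=m_\rho\tau\rho/(8|U_\rho|)\ge4\ell$ matches. The expected number drawn is $\mu=8t\,tp(U_\rho)/(\tau\rho)$.

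At the largest rich scale, $\mu\ge2t$. So the algorithm passes this scale with probability at most $e^{-\mu/8}\le e^{-\ell}$. Now index the scales with $\tau\rho>64k$ in increasing order by $i=0,1,\dots$. It stops at the $i$th with probability at most $(e\mu/t)^t\le(2^{-i}/e)^{4\ell}$, and these bounds sum to at most $e^{-\ell}$. Exclude both events.

If $r$ is returned, then $K\le32k$. Also $2r$ is not rich, so $tp(U_r)\le tp(U_{2r})\le K$. Any nonempty $h\in H$ with $tp(h)\ge\tau|h|/2$ makes the scale with $\rho/2<|h|\le\rho$ rich, and so forces $r\ge|h|$. This covers every nonempty feasible classifier. It also covers a nonempty $h^*$, since comparing its loss with that of $\emptyset$ gives $tp(h^*)\ge|h^*|/2$.

Thus every visited scale has $\rho\ge\max(1,|h^*|)$. All members of $H_\rho$, including $\emptyset$, are within distance $2\rho$ of $h^*$. With Lemma 2.3 we get $|U_\rho|\le\min(n,2\theta\rho,4s\rho)$. Summing the $m_\rho$ gives the label bound. □

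### 3.2. The MIXTURE Algorithm

Suppose we sample $x$ with probability proportional to $f(x)+\gamma$. The variance in estimating $tp(F)$ is then governed by $\sum_{x\in F\cap P}1/(f(x)+\gamma)$. We make this sum small for all $F$ at once by rewarding sets that contain poorly covered matches. The update is a form of Soft-Bayes [Orseau et al. 2017].

> **ALGORITHM 2: MIXTURE$(W,\mathcal F,K,\gamma,\ell)$**
>
> **Input:** a nonempty family $\mathcal F$ of subsets of $W\ne\emptyset$, a positive $K\ge tp(W)$, and $\gamma\in(0,1]$.
> 1. Set $\Lambda=\ln|\mathcal F|+\ell$ and $m=\lceil\Lambda|W|/(\gamma K)\rceil$. Give every $F$ weight 1.
> 2. For $t=1,\dots,m$, let $f_t(x)$ be the fraction of the weight on sets containing $x$. Query a uniform $x_t\in W$. If it is a match, multiply the weight of each $F\ni x_t$ by $1+\gamma/(f_t(x_t)+\gamma)$.
> 3. Return $f=\frac1m\sum_tf_t$.

The output is a convex combination of indicators of members of $\mathcal F$.

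LEMMA 3.2. *With probability at least $1-2e^{-\ell}$, every $F\in\mathcal F$ satisfies*

$$\sum_{x\in F\cap P}\frac1{f(x)+\gamma}\le11K.\tag{2}$$

PROOF. Put $B=\gamma Km/|W|\ge\Lambda$, and let $M$ be the number of matches drawn. Since $e^\gamma-1\le2\gamma$, we have $\mathbb E e^{\gamma M}\le e^{2B}$. So $\gamma M\le2B+\ell$ except with probability $e^{-\ell}$.

Let $z_t=\mathbf 1[x_t\in F\cap P]\,\gamma/(f_t(x_t)+\gamma)\in[0,1]$. A match multiplies the total weight by $1+\gamma f_t(x_t)/(f_t(x_t)+\gamma)\le e^\gamma$. Comparing the final weight of $F$ with the total gives

$$2^{\sum_tz_t}\le\prod_t(1+z_t)\le|\mathcal F|e^{\gamma M}\le e^{3B}.$$

Let $\bar z_t$ be the expectation of $z_t$ given the past. As $e^{-z}\le1-z/2$ on $[0,1]$, the variable $\exp\big(\sum_t(\bar z_t/2-z_t)\big)$ has expectation at most 1. By Markov's inequality and a union bound, except with further probability $e^{-\ell}$, every $F$ has

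$$\sum_t\bar z_t\le2\sum_tz_t+2\Lambda\le(6/\ln2+2)B\le11B.$$

By convexity, the left side is at least $\frac{\gamma m}{|W|}\sum_{x\in F\cap P}1/(f(x)+\gamma)$. □

### 3.3. The SHRINK Algorithm

Running MIXTURE directly on the classifiers would cost about $Qd/\epsilon$ labels. To remove the factor $d$, we merge classifiers into *containers* according to how they meet an unlabeled sample. When the working set $W$ is large, each classifier meets few sample points, so there are few containers. The logarithm of their number scales as $1/|W|$, which cancels the factor $|W|$ in the cost of MIXTURE.

> **ALGORITHM 3: SHRINK$(\mathcal G,\rho,K,\gamma,L)$**
>
> **Input:** a family $\mathcal G\ni\emptyset$ of star number at most $s$, a bound $\rho\ge1$ on the sizes of its members, a positive $K\ge tp(\bigcup\mathcal G)$, $\gamma\in(0,1]$, and an integer $L\ge1$.
>
> Set $W=\bigcup\mathcal G$ and $a=\lceil C_0s\ell\rceil$, where $C_0\ge4$ is a large absolute constant. For at most $L$ rounds, while $N:=|W|\ge64\rho/\gamma$:
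> 1. Set $T=\min(\lceil L/\gamma\rceil,\lfloor N/(64\rho)\rfloor)$ and $b=\lceil3a\rho/N\rceil$.
> 2. Make $a$ uniform draws from $W$ without querying them. Split them as evenly as possible into $16Tb$ groups. The *signature* of $h\in\mathcal G$ is the set of groups it meets.
> 3. For each signature of size at most $b$ that occurs, intersect $W$ with the union of the members having that signature. These containers form $\mathcal F$.
> 4. Compute $f=\text{MIXTURE}(W,\mathcal F,K,1/T,b)$ and replace $W$ by $W'=\{x\in W:f(x)>1/T\}$.
>
> Return $W$.

LEMMA 3.3. *SHRINK uses $L+O\big(\frac{\ell s\rho}{\gamma K}L^2\log\frac{2L}\gamma\big)$ labels. For any fixed $g\in\mathcal G$, with probability at least $1-6e^{-\ell}$,*

$$|W|\le\max(64\rho/\gamma,\;4s\rho2^{-L})\qquad\text{and}\qquad tp(g\setminus W)\le110\gamma K.$$

PROOF. Consider one round and put $u=a\rho/N$. Lemma 2.3(b) gives $u\ge\ell$. Hence $b\le4u$ and $16Tb\le a$, so each group holds at most $a/(8Tb)$ draws.

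*Labels.* We have $|\mathcal F|\le\sum_{i\le b}\binom{16Tb}i\le(16eT)^b$. The round therefore costs at most

$$1+\frac{NT}K\,b\,(\ln(16eT)+1)\le1+\frac{4a\rho T}K(\ln(16eT)+1).$$

Since $T\le2L/\gamma$, the label bound follows.

*Size.* Apply uniform convergence to the unions of members of $\mathcal G$, using Lemma 2.3(a). It fails with probability at most $e^{-s\ell}$. Any $T$ containers together meet at most $Tb$ groups, and so hold at most $a/8$ draws. Their union thus has at most $N/4$ points.

Now draw $T$ containers independently from the mixture defining $f$. Each point of $W'$ is covered with probability at least $1-(1-1/T)^T>1/2$. Taking expectations gives $|W'|\le N/2$.

*Loss.* The number of draws in $g$ is binomial with mean at most $u$. It exceeds $b\ge3u$ with probability at most $e^{(e-1)u-3u}\le e^{-u}$. Otherwise $g\cap W$ lies in a container. Each match of this container outside $W'$ contributes at least $T/2$ to (2). So, except with further probability $2e^{-b}$, the round discards at most $22K/T$ matches of $g$.

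*All rounds.* Number the rounds from 0. If all rounds before round $j$ succeed, then $N\le4s\rho2^{-j}$ and $u\ge2^j\ell$. There are at most $s$ such rounds, since $N\ge64\rho$ in each. The total failure probability is at most

$$se^{-s\ell}+3\sum_{j\ge0}e^{-2^j\ell}\le6e^{-\ell}.$$

Finally, $1/T\le\gamma/L+128\rho/N$. The values of $N$ at least halve in each round, and the last one is at least $64\rho/\gamma$. So the values $1/T$ sum to at most $5\gamma$, and the total loss is at most $110\gamma K$. □

### 3.4. The ESTIMATE Algorithm

We now sample from the learned mixture, and control large importance weights by logarithmic smoothing [Sakhi et al. 2024]. If $W=\emptyset$, all estimates are zero.

> **ALGORITHM 4: ESTIMATE$(W,\mathcal F,K,\gamma)$**
> 1. Compute $f=\text{MIXTURE}(W,\mathcal F,K,\gamma,\ell)$. Set $Z=\sum_{x\in W}(f(x)+\gamma)$ and $\pi(x)=(f(x)+\gamma)/Z$.
> 2. Set $\Lambda=\ln|\mathcal F|+\ell$, $\beta=\Lambda/(\gamma K)$ and $m=\lceil\beta Z/\gamma\rceil$. Query fresh draws $x_1,\dots,x_m$ from $\pi$.
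> 3. For each $F$, put $Y_i=\beta\,\mathbf 1[x_i\in F\cap P]/(m\pi(x_i))$ and return $\hat t(F)=\frac1\beta\big(\sum_i\ln(1+Y_i)-\Lambda\big)$.

LEMMA 3.4. *If all members of $\mathcal F$ have size at most $r$, ESTIMATE uses at most $2+\Lambda\big(\frac{2|W|}{\gamma K}+\frac r{\gamma^2K}\big)$ labels. With probability at least $1-4e^{-\ell}$, every $F\in\mathcal F$ satisfies*

$$tp(F)-13\gamma K\le\hat t(F)\le tp(F).$$

PROOF. The label bound follows from $Z\le r+\gamma|W|$. Condition on an $f$ satisfying (2). Then $m\,\mathbb EY_i=\beta\,tp(F)$ and $m\,\mathbb EY_i^2\le11\beta^2ZK/m\le11\beta\gamma K$. Independence and the inequality $1/(1+y)\le1-y+y^2$ give

$$\mathbb E\prod_i(1+Y_i)\le e^{\beta\,tp(F)},\qquad\mathbb E\prod_i(1+Y_i)^{-1}\le e^{-\beta\,tp(F)+11\beta\gamma K}.$$

Each product exceeds $e^\Lambda$ times its bound with probability at most $e^{-\Lambda}$. Take a union bound over $\mathcal F$, take logarithms, and use $\Lambda/\beta=\gamma K$. □

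### 3.5. Overall Approach

To solve MARGINRECALL with confidence $1-\delta$, set

$$\ell=\ln\frac{12}\delta,\qquad\gamma=\frac\epsilon{4000},\qquad D=d\log_2\frac{2Q}{\tau\epsilon},\qquad L=\lceil\log_2D\rceil.$$

**Run of SCALE:** Obtain $r$ and $K$, or output $\emptyset$ if none are returned. Choose a maximal family $\mathcal N\subseteq H_r$ that contains $\emptyset$ and has pairwise Hamming distances above $\gamma K$.

**Run of SHRINK:** Compute $W=\text{SHRINK}(\mathcal N,r,K,\gamma,L)$.

**Run of ESTIMATE:** Apply it to $W$ and $\{h\cap W:h\in\mathcal N\}$, with the same $K$ and $\gamma$. Among those $h\in\mathcal N$ with $\hat t(h\cap W)\ge\tau|h|$, output one with the largest estimate. If there is none, output $\emptyset$.

THEOREM 3.5 (OVERALL LABEL COMPLEXITY). *For every pool and every labeling, each of the following holds with probability at least $1-\delta$.*

*(a) The procedure solves MARGINRECALL, and its number of labels is*

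$$O\left(\frac\ell\tau\left[Q\log n+\frac Q\epsilon L^2\log\frac L\epsilon+\frac D{\epsilon^2}\right]\right).$$

*(b) With $W=U_r$ in place of SHRINK, it solves MARGINRECALL without knowing $Q$ or $\theta$, and its number of labels is*

$$O\left(\frac\ell\tau\left[\theta\log n+\Big(\frac\theta\epsilon+\frac1{\epsilon^2}\Big)d\log\frac{2\theta}{\tau\epsilon}\right]\right).$$

PROOF. Let $g$ have the most true positives among the classifiers of margin $\epsilon$. If SCALE succeeds and returns $r$, then $g\in H_r$. By maximality, some $g'\in\mathcal N$ is within distance $\gamma K$ of $g$. It is determined before SHRINK runs, so Lemma 3.3 applies to it. (If no such $g$ exists, apply the lemma to $\emptyset$; only feasibility is then required.) Lemmas 3.1, 3.3 and 3.4 fail with total probability at most $12e^{-\ell}=\delta$.

The output $h$ is feasible because $tp(h)\ge\hat t(h\cap W)$. Since $125\gamma K\le\epsilon k$,

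$$\hat t(g'\cap W)\ge tp(g)-(1+110+13)\gamma K\ge\tau|g|+\gamma K\ge\tau|g'|.$$

So $g'$ is eligible, and $tp(h)\ge\hat t(g'\cap W)\ge tp(g)-\epsilon k$.

For (a), the packing bound and $|U_r|\le4sr$ give $\ln|\mathcal N|=O(D)$. The first two terms are the costs of SCALE and SHRINK, as $r/K=2/\tau$. Since $|W|\le\max(64r/\gamma,4sr/D)$, ESTIMATE costs $O(\ell\tau^{-1}(D/\epsilon^2+Q/\epsilon))$. For (b), use $|U_r|\le2\theta r$ in both the packing bound and Lemma 3.4. □

**On the Overhead:** Fix $d,\tau,\delta$ and let $\epsilon=1/\log n$. Counting answer sequences shows that $2^Q\ge\frac23|H|$, so $Q=\Omega(\log n)$ whenever $|H|\ge n$. Bound (a) is then $O(Q\log n(\log\log n)^3)$. For constant $\theta$, bound (b) is $O(\log^2n\log\log n)$, whereas (1) exceeds $\sqrt n$.

**On Efficiency:** The running time is polynomial in $n$, $|H|$, $1/\epsilon$, $1/\tau$ and $\ell$. It is therefore polynomial for linear classifiers in fixed dimension. Unlike the reduction of Bellare et al., the procedure enumerates $H$. It uses the black box only through the number $Q$.

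### 3.6. Removing the Margin

A slightly infeasible set can be repaired by deleting verified non-matches. The obstacle is that the $\epsilon k$ matches lost by SHRINK may be what made the optimum feasible. Repairing that deficit would cost order $\epsilon k$ labels.

There are two cases. If the discarded part of the optimum is large, it has low precision, and dropping it preserves feasibility. If it is small, we can search for it again cheaply at a finer scale. Algorithm 5 repeats this step.

> **ALGORITHM 5: REFINE**
> 1. Run SCALE, and output $\emptyset$ if it returns no scale. Set $\Delta_j=2^{-j}\epsilon K/64$, and let $J\ge0$ be least with $\Delta_J<1$. Set $G_{-1}=\emptyset$, $\rho_0=r$, and $\rho_j=\Delta_{j-1}/\tau$ for $j\ge1$.
> 2. For $j=0,\dots,J$, let $\mathcal G_j=\{h\setminus G_{j-1}:h\in H_r,\ |h\setminus G_{j-1}|\le\rho_j\}$ and
> $$G_j=G_{j-1}\cup\text{SHRINK}\big(\mathcal G_j,\rho_j,K,\Delta_j/(110K),\lceil\log_2s\rceil\big).$$
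> 3. Set $\gamma=\min(\epsilon/832,(d/K)^{1/3})$, $\Delta=13\gamma K$ and $\mathcal F=\{h\cap G_j:h\in H_r,\ 0\le j\le J\}$. Run ESTIMATE$(G_J,\mathcal F,K,\gamma)$.
> 4. Choose $F\in\mathcal F$ maximizing $\hat t(F)$ subject to $\hat t(F)+\Delta\ge\tau|F|$, or $F=\emptyset$ if none qualifies.
> 5. Query $\min(|F|,\lceil(2\Delta/\tau+8\ell)/(1-\tau)\rceil)$ points of $F$, chosen uniformly without replacement. Output $F$ minus the non-matches found.

THEOREM 3.6 (NO MARGIN). *Fix $\tau$ and take $\ell=\ln(C\log n/\delta)$ for a large constant $C$. With probability at least $1-\delta$, REFINE solves SETRECALL with*

$$\tilde O\big(Q/\epsilon+d/\epsilon^2+(dk^2)^{1/3}\big)$$

*labels, where $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$. For $\epsilon\ge(d/k)^{1/3}$, the middle term can be dropped.*

PROOF. Assume SCALE succeeds and returns $r$, so that $J=O(\log n)$. Let $g\in H_r$ be an optimal feasible classifier. A star of $\mathcal G_j$ avoids $G_{j-1}$ and is therefore a star of $H$. Also $\bigcup\mathcal G_j\subseteq U_r$ and $\rho_j\ge1$. So Lemma 3.3 applies to each call, conditionally on the past. We apply it to $g\setminus G_{j-1}$ if this set is in $\mathcal G_j$, and to $\emptyset$ otherwise. Assume that these calls and ESTIMATE succeed.

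We claim that some $g\cap G_j$ is feasible. Suppose not. We show by induction that $tp(g\setminus G_j)\le\Delta_j$, which holds for $j=0$. Suppose it holds for some $j<J$. Since $g$ is feasible and $g\cap G_j$ is not,

$$\tau|g\setminus G_j|<tp(g\setminus G_j)\le\Delta_j.$$

Hence $g\setminus G_j\in\mathcal G_{j+1}$, and Lemma 3.3 gives the bound for $j+1$. At $j=J$ we get $tp(g\setminus G_J)=0$. Then $g\cap G_J$ is feasible, a contradiction.

This feasible set is eligible in Step 4. As $G_j\supseteq G_0$, it has at least $tp(g)-\Delta_0$ matches. Since $\Delta\le\Delta_0\le\epsilon k/2$, the chosen $F$ satisfies

$$tp(F)\ge tp(g)-\epsilon k\qquad\text{and}\qquad tp(F)\ge\tau|F|-\Delta.$$

Step 5 deletes no match. If $F$ is feasible or is queried in full, the output is feasible. Otherwise more than a $1-\tau$ fraction of $F$ are non-matches, and the expected number deleted is at least $2\Delta/\tau+8\ell$. The Chernoff bound holds without replacement [Hoeffding 1963], so at least $\Delta/\tau$ points are deleted except with probability $e^{-\ell}$. This restores feasibility. The total failure probability is at most $(6J+13)e^{-\ell}\le\delta$.

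It remains to count labels. SCALE costs $\tilde O(Q)$. Call $j$ to SHRINK costs $\tilde O(s\rho_j/\Delta_j)$, which is $\tilde O(Q/\epsilon)$ for $j=0$ and $\tilde O(Q)$ afterwards. It adds $O(\rho_jK/\Delta_j)$ points, so $|G_J|=O(r/\epsilon+rJ)$. By Sauer's lemma, $\ln|\mathcal F|=O(d\log n)$. As $\gamma\le\epsilon$, ESTIMATE costs

$$\tilde O(d/\gamma^2)=\tilde O\big(d/\epsilon^2+(dK^2)^{1/3}\big).$$

Step 5 costs $O((dK^2)^{1/3}+\ell)$. Finally, $K\le32k$. □

## 4. RELATED WORK

The closest work falls into three groups.

**Active learning under a precision constraint.** After Arasu et al. [2010] and Bellare et al. [2013], Bennett et al. [2017] studied selection among given classifiers. Jain and Jamieson [2019] identify the exact optimum in a general class, with bounds that depend on the gaps between classifiers. Camilleri et al. [2022] give approximation guarantees through experimental design for constrained linear bandits.

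The confidence intervals in the last two works do not tighten where matches are rare. Separating $w$ disjoint candidates whose recalls differ by $\epsilon$ then takes order $w/\epsilon^2$ labels, against $\tilde O(w/\epsilon+1/\epsilon^2)$ here. Their bounds can be smaller than ours when the gaps are large.

**Active learning for 0-1 loss.** Hanneke [2025] attains excess error $\xi$ with $O(d\nu^2/\xi^2)+\tilde O(d\min(\mathfrak s,1/\xi))$ labels, where $\mathfrak s$ is the full star number. We owe to that work the idea of isolating a small region and spending the estimation budget there. Its guarantee does not certify precision, and a bound of that form cannot hold for our problems: Theorem 5.1(ii) forces a factor $1/\epsilon$ on the star number.

Tao [2025] gives nearly tight bounds for relative 0-1 error with monotone matchers. They include a lower bound of width times a logarithm, similar to Theorem 5.1(i).

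**Techniques.** MIXTURE combines the update of Orseau et al. [2017] with a standard online-to-batch argument. The estimator of Sakhi et al. [2024] is in the tradition of Catoni [2012]. SHRINK borrows the viewpoint of hypergraph containers [Balogh et al. 2015; Saxton and Thomason 2015], though none of their theorems. Brakensiek and Guruswami [2025] use closure under unions to bound the size of sparsifiers by the same star parameter, which they call non-redundancy.

## 5. LOWER BOUNDS

Let $\tau=1/2$, let $\epsilon$ be at most a small absolute constant, and let $H$ consist of the linear classifiers $\{x:\mathbf w\cdot x\ge0\}$. We bound the budget $q$ of any algorithm that, on each labeling with the stated parameters, succeeds within $q$ queries with probability at least $2/3$. We may stop such an algorithm after $q$ queries.

THEOREM 5.1.

*(i) For $\max(3,J)\le m\le4^J$, there is a pool with $n=m4^J$, $d=3$, $Q\le6m$ and $\theta\le4m$ on which both problems need $\Omega(m\log n)$ labels.*

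*(ii) For $t\ge1$ and $w\ge1200$, there are pools with $d=2t+3$, $Q\le tw+1$ and $\theta\le w$ on which both problems need $\Omega(tw/\epsilon)$ labels. Here $k$ can be within a factor 2 of any value above $t/\epsilon$.*

*(iii) For $d\ge30$, there are pools with $Q\le d$ and $\theta\le4$ on which MARGINRECALL needs $\Omega(d/\epsilon^2)$ labels. For every sufficiently large integer $n/d$, there is a pool with $Q\le d$ and $k=\Theta(n)$ on which SETRECALL needs $\Omega((dk^2)^{1/3})$ labels.*

PROOF. **(i)** Put a short radial segment at each vertex of a regular $m$-gon, and add a constant feature. Make the segments so short that no line meets three of them and each can be cut off alone by lines perpendicular to it. Place $4^J$ points on each segment, numbered from the outside. Every prefix of a segment is then a classifier.

On any subpool, a black box queries the two extreme points of each segment and runs binary search on the at most two segments that are cut. So $Q\le2m+4J\le6m$. A classifier within distance $\rho\ge|h^*|$ of $h^*$ has at most $2\rho$ points and meets each segment in a prefix or a suffix. So $\theta\le4m$.

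For each segment and each $1\le j\le J$, consider the labeling whose matches are positions $4^{j-1}+1,\dots,4^j$ of that segment. The prefix of length $4^j$ has recall 1 and margin $1/3$, so the output must be nonempty. When there are no matches, it must be empty. These $mJ$ match sets are disjoint, and Lemma 2.2 gives $q\ge mJ/3=\Omega(m\log n)$.

**(ii)** Let $u=\lfloor1/(6\epsilon)\rfloor$, and let $R\ge1$ be any integer. Take an anchor block of $2tuR$ matches, and $t$ rows of $w$ further blocks. Each further block has $u$ cells of $R$ points. In each row, independently, one uniformly random cell consists of matches, and the other cells have none. Thus $k=(2u+1)tR$.

Give all points of block $i$ the features $(1,i,\dots,i^{2t+2})$. One query per block suffices on separable data. The polynomial $-\prod_j(z-i_j)^2$ shows that every union of at most $t+1$ blocks is a classifier. The classifier $h^*$ contains the anchor, so $\theta\le n/|h^*|\le w$.

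The anchor and the $t$ blocks with hidden matches form a classifier of recall 1 and margin $1/4$. Since $\epsilon k\le tR/2$, a solution contains at least $tR/2$ hidden matches. Being feasible, it has at most $2k\le6tuR$ points. Replace any larger output by $\emptyset$.

After the algorithm stops, choose a uniform $c\in\{1,\dots,R\}$ and query every output point that has position $c$ in its cell. In expectation, the extended algorithm makes at most $q+6tu$ queries and hits at least $t/3$ hidden cells.

In a given row, the hidden cell is among the first $\lfloor wu/20\rfloor$ cells probed with probability at most $1/20$. Hitting it later takes more than $wu/20$ queries in that row. Therefore

$$\frac t3\le\frac t{20}+\frac{20(q+6tu)}{wu},$$

which gives $q\ge twu/110$.

**(iii)** Take $d$ blocks of $u$ points, with the standard basis vectors as features. Then $n=du$, the classifiers are the unions of blocks, and $Q\le d$. Let $\eta\le10^{-3}$ satisfy $\eta\sqrt n\ge1000$. Make each block *good* or *bad* by a fair coin. Its points are independently matches with probability $\frac12+\eta$ if it is good, and $\frac12-15\eta$ if it is bad. For MARGINRECALL, assume also that $\eta\ge5\epsilon$. We show that

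$$q=\Omega\big(\min(\eta n,\;d/\eta^2)\big).\tag{3}$$

Suppose $q\le\eta n/100$. Let $g$ be the union of the good blocks and $G$ their number. Let the output $S$ have $xu$ points in good blocks and $yu$ points in bad blocks. Except with probability $0.044$,

$$G\ge\frac d4,\qquad tp(g)\ge\Big(\frac12+\eta\Big)Gu-\frac{\eta n}{200},\qquad tp(S)\le\frac{|S|}2+\eta u(x-15y)+\frac{\eta n}{50}.$$

The first inequality fails with probability at most $e^{-d/8}$. The other two each fail with probability at most $0.01$, by Chebyshev's inequality with variance at most $n/4$. In the third, queried points contribute a deviation of at most $q$. The unqueried labels remain independent given the block types and the run.

When these inequalities hold, $k\ge n/8$ and $tp(g)\ge|g|/2+\eta n/5$. So a solution must compete with $g$. Feasibility of $S$ gives $16y\le x+y+d/50$, and hence $y\le d/15$. The recall requirement gives $x+y\ge G-(2\epsilon+3\eta)d$.

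Now guess that each block is good with probability equal to the fraction of it in $S$. With probability at least $0.61$, the algorithm succeeds and all three inequalities hold. The expected number of wrong guesses is then

$$G-x+y\le2y+(2\epsilon+3\eta)d\le d/7.$$

Overall, the expected number of wrong guesses is below $0.48d$.

On the other hand, let $q_i$ count the queries to block $i$. Compare the laws of the run when this block is good and when it is bad. By convexity and the chain rule, their Kullback–Leibler divergence is $O(\eta^2\,\mathbb Eq_i)$. Pinsker's inequality and Cauchy–Schwarz show that the expected number of wrong guesses is at least $\frac d2\big(1-O(\eta\sqrt{q/d})\big)$. This proves (3).

For SETRECALL, take $\eta=u^{-1/3}$. Then (3) is $\Omega(du^{2/3})=\Omega((dk^2)^{1/3})$. For MARGINRECALL, take $\eta=5\epsilon$ and $u$ large. Every good block then has a majority of matches except with probability $0.01$, which the constant $0.61$ allows for. On these labelings $|h^*|\ge n/4$, so $\theta\le4$. □

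Parts (i), (ii) and (iii) match the three terms of both bounds in Theorem 3.5 up to logarithmic factors, and the first term up to a constant. In particular, no algorithm has overhead $o(\log n)$ relative to every black box. Parts (ii) and (iii) match Theorem 3.6 when $\epsilon\ge(d/k)^{1/3}$.

## 6. CONCLUSION

Maximizing recall under a precision constraint has a search cost and an estimation cost, and the two add. Up to logarithmic factors, searching costs $\log n+1/\epsilon$ times as much as learning separable data. Estimation costs $d/\epsilon^2$ with a margin, and $(dk^2)^{1/3}$ without one when $\epsilon\ge(d/k)^{1/3}$. These bounds are tight in the worst case, not on every instance. We leave open the remaining logarithmic factors, SETRECALL for smaller $\epsilon$, and an implementation that accesses $H$ only through an optimization oracle.
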